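\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Trapping Bounds for RMSProp Above the Critical Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a trapping region for RMSProp must be when the learning rate $h$ exceeds its critical value $h_*$. For positive-definite quadratic losses, Loh, Mireles-James, Xu, and Tao found a trapping region of size $O(h)$ in space and $O(h^2)$ in memory. We show that, for each such loss, the optimal sizes are of order $(h-h_*)\sqrt{1+(1-h_*/h)/(1-\beta)}$ and $(h-h_*)^2$, uniformly in $h$, the memory decay $\beta$, and the numerical stability constant. We also prove trapping bounds for smooth losses that need not be convex. On the Polyak--\L ojasiewicz class, in dimension at least five and for condition numbers above an absolute constant, our bound on the loss is optimal up to absolute constants in all parameters simultaneously. The lower bounds come from orbits that leave a minimizer and from periodic orbits built by interpolation.
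\end{abstract}

\noindent\textbf{Keywords.} RMSProp, trapping region, Polyak--\L ojasiewicz inequality, periodic orbits, smooth interpolation.

\section{Introduction}

Let $f\colon\R^d\to\R$ be a loss with $L$-Lipschitz gradient and finite infimum $f_*$. Gradient descent with a learning rate above $2/L$ can diverge, even when $f$ is quadratic. RMSProp~\cite{TH} divides each component of the gradient by a running measure of its size:
\begin{equation}\label{eq:rms}
v_{n+1}=\beta v_n+(1-\beta)\nabla f(x_n)^2,\qquad
x_{n+1}=x_n-h\,\frac{\nabla f(x_n)}{\sqrt{v_{n+1}}+\epsilon}.
\end{equation}
Here $h,\epsilon>0$, $0<\beta<1$, and all operations act componentwise. The critical learning rate is now $h_*=2\epsilon/L$. For strongly convex losses, Dimitrieski et al.~\cite{DHSE} prove convergence when $h<h_*$ and boundedness for every $h$. Since $\epsilon$ is tiny in practice, the usual situation is $h>h_*$, and one wants to know how large the bounded motion can be.

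Loh, Mireles-James, Xu, and Tao~\cite[Theorem~4.13]{LMXT} give an upper bound for $f(x)=\frac12x^\top Ax$, with $A$ positive definite and $L=\lambda_{\max}(A)$. They construct a compact trapping region on which $\|x\|_\infty\le C_xh$ and $\|v\|_\infty\le C_vh^2$. If $\kappa$ is the condition number of $A$, their constants have the orders
\[
C_x\asymp\kappa^{3/2}d\,(1-\beta)^{-2},\qquad
C_v\asymp L^2\kappa^4d^4(1-\beta)^{-8}.
\]
These bounds do not shrink to zero as $h\downarrow h_*$, and they grow rapidly as $\beta\uparrow1$. The extension beyond quadratic losses is raised as a question in~\cite{LMXT}.

We replace these estimates by sharp ones and remove the quadratic hypothesis. Throughout, we write
\begin{equation}\label{eq:params}
\delta=1-\beta,\qquad \theta=1-\frac{h_*}{h},\qquad
\ell=\log\frac h{h_*},\qquad D=d\theta^3 .
\end{equation}
First, for every smooth strongly convex loss we obtain a compact trapping region on which
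\[
|x-x_*|\le C\kappa d\,(h-h_*)\sqrt{1+\theta/\delta},\qquad
\|v\|_\infty\le C\kappa d^2L^2(h-h_*)^2,
\]
with $C$ absolute. For every positive-definite quadratic, the dependence on $(h,\beta,\epsilon)$ is exact (Theorem~\ref{thm:quad}). Thus \emph{the optimal radius grows like $h-h_*$ while $\theta\le\delta$, and like $(h-h_*)^{3/2}/\sqrt{h\delta}$ afterwards, whereas the order of the memory does not depend on $\beta$}.

Second, we prove trapping for every smooth loss whose values are controlled by the size of its gradient (Theorem~\ref{thm:trap}). Such a loss may have several minima and saddle points.

Third, we solve the worst-case problem for losses that satisfy the Polyak--\L ojasiewicz (PL) inequality with constant $\mu=L/\kappa$. For $d\ge5$ and $\kappa$ above an absolute constant, the best bound for $f-f_*$ that can be guaranteed on a trapping region is, up to absolute constants,
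\begin{equation}\label{eq:law}
Lh^2\min\left\{d\theta^2\Bigl(1+\frac\ell\delta\Bigr)+\kappa D(1+D),\ \frac{\kappa d^2}{\delta^2}\right\}.
\end{equation}
This is Theorem~\ref{thm:main}. It holds for all $h>h_*$, $\beta$, and $\epsilon$.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:map} fixes the setting. The upper bounds are proved in Section~\ref{sec:trap}. The lower bounds are proved in Section~\ref{sec:quad} for quadratics and in Section~\ref{sec:worst} for the PL class.

\section{Related work and motivation}\label{sec:related}

\subsection{Stability and error bounds}

The closest results are those of~\cite{LMXT} and~\cite{DHSE}, and we follow both in adding a function of the memory to the loss to obtain an energy. In~\cite[Theorem~5.4]{LMXT}, period-two orbits of quadratics are shown to have size $O(h-h_*)$ near the threshold. That estimate concerns only those orbits. The input-to-state Lyapunov function of~\cite{DHSE} is built around a reference learning rate below $h_*$, and its coefficients blow up as this rate approaches $h_*$.

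Vaswani, Sun, and Babanezhad~\cite{VSB} study RMSProp with $\epsilon=0$ and $v_0=0$ under a weaker smoothness assumption. In the PL case, they reach a prescribed small loss with a learning rate proportional to that loss. For $L$-smooth losses, \eqref{eq:law} gives an eventual loss of order at most $h^2$, uniformly in $\epsilon$. Dereich and Jentzen~\cite{DJ} prove rates for stochastic RMSProp with constants independent of $\beta$ and $\epsilon$. A logarithm of $1/\epsilon$ divided by $1-\beta$ is familiar from the summation lemma of D\'efossez et al.~\cite{DBBU}, and our potential $U$ below is a truncated relative of that device. For trapping, we show that the logarithm is necessary in general and can be removed for convex losses.

\subsection{The adaptive edge of stability}

Cohen et al.~\cite{Cohen} observed that adaptive methods tend to operate near a stability boundary. Fong and Yang~\cite{FY} prove results of this kind for the curvature along the update direction. Regis and Chewi~\cite{RC} compute the steady oscillation amplitude in a continuous-time model, and Bai et al.~\cite{Bai} attribute loss spikes to a memory that lags behind the gradient. The factor $\sqrt{1+\theta/\delta}$ measures the height of such a spike.

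\subsection{Cycles and interpolation}

Goujaud, Dieuleveut, and Taylor~\cite{GDT,GTD} construct counterexamples for first-order methods by prescribing a cycle, in particular one with cyclic symmetry, and checking interpolation inequalities. We use their strategy together with the extension theorem of Wells~\cite{Wells} and Le Gruyer~\cite{LG}. The additional tasks here are to find cycles arbitrarily close to the threshold and to make the extension satisfy the PL inequality on the whole space.

\section{RMSProp as a dynamical system}\label{sec:map}

We write $|\cdot|$ for the Euclidean norm and $|x|_Q^2=\ip{x}{Qx}$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve absolute constants only.

\subsection{The map and its trapping regions}

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. If it is also bounded below, a gradient step with learning rate $1/L$ shows that
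\begin{equation}\label{eq:glaeser}
|\nabla f|^2\le2L(f-f_*).
\end{equation}
It is \emph{$\mu$-PL} if $|\nabla f|^2\ge2\mu(f-f_*)$, where $0<\mu\le L$. Every $\mu$-strongly convex function is $\mu$-PL. We put $\kappa=L/\mu$. Equation~\eqref{eq:rms} defines a continuous map $F$ of $\mathcal X=\R^d\times\R^d_{\ge0}$. We assume $h>h_*$ unless we say otherwise.

\begin{definition}[Trapping region]
A closed set $\mathcal K\subset\mathcal X$ is a \emph{trapping region} if every orbit enters it and $F(\mathcal K)$ lies in its interior relative to $\mathcal X$. The \emph{trapping height} of $f$ is
\[
\E(f)=\inf_{\mathcal K}\ \sup_{(x,v)\in\mathcal K}\bigl(f(x)-f_*\bigr),
\]
where the infimum runs over all trapping regions.
\end{definition}

Every orbit satisfies $\limsup f(x_n)-f_*\le\E(f)$. In the other direction, a trapping region contains every periodic orbit and a relative neighborhood of every fixed point. It therefore contains every orbit that tends to a fixed point in backward time.

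\subsection{Normalization}

Replace $x$ by $x/h$, $v$ by $4v/(Lh)^2$, and $f$ by $2(f(h\,\cdot)-f_*)/(Lh^2)$. The new loss is $2$-smooth with infimum zero, and a PL constant $\mu$ becomes $2/\kappa$. With $c=h_*/h=1-\theta$, the map becomes $G(x,v)=(x^+,v^+)$, where
\begin{equation}\label{eq:G}
g=\nabla f(x),\quad v^+=\beta v+\delta g^2,\quad w=\sqrt{v^+},\quad
q=w+c,\quad u=g/q,\quad x^+=x-u .
\end{equation}
Note that $u_i^2\le1/\delta$. A superscript $+$ on any quantity denotes its value at the next state. Lemmas, propositions, and all proofs use normalized units. Theorems and corollaries are stated in the original units.

\section{Global trapping}\label{sec:trap}

We begin with a quantitative form of the classical energy criterion; compare~\cite[Theorem~4.9]{LMXT}.

\begin{lemma}[Trapping criterion]\label{lem:crit}
Let $V,W\colon\mathcal X\to[0,\infty)$, with $V$ continuous, and let $B>0$. Suppose that $V^+-V\le B-W$, and that $V\le V_0$ wherever $W\le2B$. Then $\{V\le V_0+2B\}$ is a trapping region.
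\end{lemma}

\begin{proof}
Where $W\le2B$ we have $V^+\le V_0+B$. Elsewhere $V^+<V-B$. Hence the set is mapped into $\{V<V_0+2B\}$. An orbit that never entered it would have $V\to-\infty$.
\end{proof}

\subsection{Energy estimates}

We use two functions of the memory. The first is decreasing, and pays for the growth of the loss while the memory is small. The second is increasing, and controls large memory.

\begin{lemma}[Memory increments]\label{lem:mem}
Let $k\ge0$ be continuous with compact support in $[0,\infty)$, and suppose that $k(s)/(s+c)^2$ is nonincreasing. Define
\[
U(v)=\int_{\sqrt v}^\infty\frac{2s\,k(s)}{(s+c)^2}\,ds,\qquad
\psi(v)=\min\{v^{3/2},v^{1/2}\}.
\]
Then, in each coordinate,
\begin{align}
\frac\beta\delta\bigl(U(v^+)-U(v)\bigr)&\le-k(w)u^2+k(w)\frac{w^2}{q^2},\label{eq:U}\\
\frac1\delta\bigl(\psi(v^+)-\psi(v)\bigr)&\le6wu^2-\tfrac12\psi(v).\label{eq:psi}
\end{align}
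\end{lemma}

\begin{proof}
The function $U$ is convex, so $U(v^+)-U(v)\le U'(v^+)(v^+-v)$. Since $U'(v^+)=-k(w)/q^2$ and $\beta(v^+-v)=\delta(g^2-w^2)$, we obtain~\eqref{eq:U}.

For~\eqref{eq:psi} we may assume $w>0$. Put $t=\beta v/v^+=1-\delta g^2/w^2\in[0,1]$. Then
\[
\bigl(1-\tfrac32(1-t)\bigr)\psi(v^+)\le t^{3/2}\psi(v^+)\le\psi(\beta v)
\le\sqrt\beta\,\psi(v)\le(1-\tfrac\delta2)\psi(v).
\]
Finally, $(1-t)\psi(v^+)=\delta u^2q^2\min\{w,1/w\}\le4\delta wu^2$, because $q\le w+1$.
\end{proof}

Near the threshold, the usual descent inequality gives almost no decrease. We retain an extra term, which controls the gradient at the midpoint of the step. For convex losses, we also compare two consecutive steps.

\begin{lemma}[Loss increments]\label{lem:loss}
With $m=x-u/2$ and $R=|\nabla f(m)-g+u|^2$,
\begin{equation}\label{eq:mid}
f(x^+)-f(x)\le\sum_i(1-q_i)u_i^2-\tfrac14R .
\end{equation}
If $f$ is convex and $T=\sum_i\min\{4,2q_i\}u_i^2$, then
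\begin{equation}\label{eq:cvx}
\bigl(f(x^+)-T^+\bigr)-\bigl(f(x)-T\bigr)\le\sum_i\min\{3q_i,8-q_i\}u_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\phi(y)=f(x)+\ip g{y-x}+|y-x|^2-f(y)$ is convex, nonnegative, and $4$-smooth, and $\phi(x)=0$. By convexity and~\eqref{eq:glaeser},
\[
\phi(x^+)\ge2\phi(m)\ge\tfrac14|\nabla\phi(m)|^2=\tfrac14R .
\]
This is~\eqref{eq:mid}.

For convex $2$-smooth $f$, the standard inequality $f(x)\ge f(x^+)+\ip{g^+}u+\frac14|g^+-g|^2$ gives $f(x^+)-f(x)\le\sum_i a_i$, where $a_i=-g_i^+u_i-\frac14(g_i^+-g_i)^2$. Fix $i$ and drop it from the notation. We have $a\le q^+|u||u^+|$, and maximizing over $g^+$ gives $a\le(1-q)u^2$. We claim that
\begin{equation}\label{eq:claim}
a\le\min\{q,4-q\}u^2+\min\{4,2q^+\}(u^+)^2 .
\end{equation}

\emph{Case 1: $q\ge2$.} This follows from $a\le(1-q)u^2$.

\emph{Case 2: $q<2$ and $q^+\le2q$.} Here $a\le\frac12q^+\bigl(u^2+(u^+)^2\bigr)$ and $\frac12q^+\le q<2$.

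\emph{Case 3: $q<2$ and $q^+>2q$.} Here
\[
\delta(g^+)^2\ge(w^+)^2-w^2\ge(q^+-q)^2\ge\tfrac14(q^+)^2,
\]
so $4(u^+)^2\ge1/\delta\ge u^2$. Therefore $a\le\min\{u^2,q^+|u||u^+|\}\le\min\{4,2q^+\}(u^+)^2$.

Summing~\eqref{eq:claim} and using $\min\{q,4-q\}+\min\{4,2q\}=\min\{3q,8-q\}$ proves~\eqref{eq:cvx}.
\end{proof}

\subsection{Trapping bounds}

Apart from smoothness and convexity, the loss enters our bounds only through
\[
\Lambda(\gamma)=\sup\{f(x)-f_*:\ |\nabla f(x)|\le\gamma\}.
\]
This is finite whenever $|\nabla f(x)|\to\infty$ as $|x|\to\infty$. For a $\mu$-PL loss it is at most $\gamma^2/(2\mu)$.

\begin{theorem}[Trapping for smooth losses]\label{thm:trap}
Let $f$ be $L$-smooth and bounded below, and let $h>h_*$. With the notation~\eqref{eq:params}, the following hold.
\begin{enumerate}
\item[(i)] $\E(f)\le\Lambda\bigl(CLh\sqrt{D(1+D)}\bigr)+CLh^2d\theta^2(1+\ell/\delta)$.
\item[(ii)] $\E(f)\le\Lambda(CLhd/\delta)+CLh^2d/\delta^2$.
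\item[(iii)] If $f$ is convex, then (i) holds with $\theta$ in place of $\ell$.
\end{enumerate}
Each finite bound holds on some trapping region, which is compact if $f$ has bounded sublevel sets.
\end{theorem}

\begin{proof}
Put $M=\sum_i\psi(v_i)$. Since $w_i\le1+\psi(v_i^+)$, inequality~\eqref{eq:psi} gives
\begin{equation}\label{eq:wmax}
\|w\|_\infty\le1+M+6\sum_iw_iu_i^2 .
\end{equation}

\emph{(i)} Take $k(s)=\max\{2\theta-s/2,0\}$. On its support, $s/(s+c)\le4\theta/(4\theta+c)\le4\theta$. Hence
\[
k(w)\frac{w^2}{q^2}\le32\theta^3,\qquad
0\le U\le16\theta^2\log\Bigl(1+\frac{4\theta}c\Bigr)\le64\theta^2\ell .
\]
Define
\[
V=f+\frac\beta\delta\sum_iU(v_i)+\frac M{24\delta},\qquad S=\sum_i(w_i+\theta)u_i^2 .
\]
Add~\eqref{eq:U}, \eqref{eq:psi}, and~\eqref{eq:mid} with these weights. As $1-q_i=\theta-w_i$, the coefficient of $u_i^2$ is $\theta-w_i-k(w_i)+w_i/4\le-\theta-w_i/4$. Thus
\begin{equation}\label{eq:drift}
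V^+-V\le32D-W,\qquad W=\tfrac14S+\tfrac14R+\tfrac1{48}M .
\end{equation}

Suppose that $W\le64D$. Then $S,R,M\lesssim D$, and~\eqref{eq:wmax} gives $\|w\|_\infty\lesssim1+D$. Since $g_i-u_i=(w_i-\theta)u_i$,
\[
|\nabla f(m)|^2\le2R+2|g-u|^2\le2R+2(\|w\|_\infty+\theta)S\lesssim D(1+D).
\]
Moreover, $\ip{g-u}u\le S$ and $|u|^2\le S/\theta$. By smoothness,
\[
f(x)\le f(m)+\tfrac12\ip{\nabla f(m)}u+\tfrac14|u|^2
\le f(m)+\tfrac14R+\tfrac12S+\tfrac12|u|^2\le f(m)+Cd\theta^2 .
\]
Using $\theta\le\ell$, we conclude that $V\le\Lambda\bigl(C\sqrt{D(1+D)}\bigr)+Cd\theta^2(1+\ell/\delta)$. Lemma~\ref{lem:crit} proves (i).

\emph{(ii)} Take $V=f+M/(24\delta)$ and $W=\frac14\sum_iq_iu_i^2+\frac1{48}M$. By~\eqref{eq:psi} and~\eqref{eq:mid}, $V^+-V\le B-W$ with $B=d/\delta$. For any $B\ge1$, inequality~\eqref{eq:wmax} shows that
\begin{equation}\label{eq:core}
W\le2B\quad\Longrightarrow\quad
M\lesssim B,\qquad|g|^2\le\|q\|_\infty\sum_iq_iu_i^2\lesssim B^2 .
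\end{equation}
Lemma~\ref{lem:crit} therefore applies with $V_0=\Lambda(CB)+CB/\delta$.

\emph{(iii)} If $\theta\le\frac12$, then $\ell\le2\theta$ and (i) suffices. Otherwise $D\asymp d$. Define $k$, in terms of $q=w+c$, by
\[
k(w)=\min\bigl\{\tfrac72q,\ \max\{8-\tfrac12q,0\}\bigr\}.
\]
Then $k/q^2$ is nonincreasing, $k\le8$, $U\le112$, and $k\ge\min\{3q,8-q\}+q/2$. Since $0\le T\le4d/\delta$, the energy
\[
V=f+\Bigl(\frac{4d}\delta-T\Bigr)+\frac\beta\delta\sum_iU(v_i)+\frac M{24\delta}
\]
is nonnegative. By Lemma~\ref{lem:mem} and~\eqref{eq:cvx}, $V^+-V\le8d-W$, with $W$ as in (ii). By~\eqref{eq:core}, Lemma~\ref{lem:crit} applies with $V_0=\Lambda(Cd)+Cd/\delta$.

In every case $V\ge f+M/(24\delta)$, which gives the compactness statement.
\end{proof}

\begin{corollary}[Strongly convex losses]\label{cor:sc}
Let $f$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x_*$. For every $h>h_*$, there is a compact trapping region on which
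\[
|x-x_*|\lesssim\kappa d\,(h-h_*)\sqrt{1+\theta/\delta},\qquad
\|v\|_\infty\lesssim\kappa d^2L^2(h-h_*)^2 .
\]
\end{corollary}

\begin{proof}
On the region constructed for Theorem~\ref{thm:trap}(iii),
\[
f+M/\delta\lesssim d\theta^2+D/\delta+\kappa D(1+D)\lesssim\kappa d^2\theta^2+D/\delta .
\]
The spatial bound follows from $|x-x_*|^2\le\kappa f$ and $h\theta=h-h_*$.

If $D/\delta\ge\kappa d^2\theta^2$, then $M\lesssim D$, so $v_i\lesssim D^{2/3}+D^2\lesssim d^2\theta^2$. Otherwise $f\le H:=C\kappa d^2\theta^2$ on the region, and $|g|^2\le4H$ by~\eqref{eq:glaeser}. There we have $v_i^+\le\beta v_i+4\delta H$, so the intersection with $\{\|v\|_\infty\le5H\}$ is again a trapping region.
\end{proof}

\begin{remark}[The critical learning rate]
Inequality~\eqref{eq:drift} also holds at $h=h_*$, where $\theta=0$ and $U=0$. Then $M$ is summable along each orbit, so $v_n\to0$ and $\nabla f(x_n)\to0$. For strongly convex $f$, the energy is positive definite and nonincreasing. The global asymptotic stability of~\cite{DHSE} thus extends to $h=h_*$.
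\end{remark}

\section{Sharpness for quadratic losses}\label{sec:quad}

We follow an orbit out of the origin along the leading eigenvector. The argument is the classical bootstrap for nonlinear instability~\cite[Section~5.1]{Henry}. What matters here is that the memory lags behind the gradient, so the linear approximation remains valid at large amplitudes.

\begin{lemma}[Escape from the origin]\label{lem:escape}
Let $f(x)=\frac12|x|_A^2$ with $A\succ0$ and $\lambda_{\max}(A)=2$, and put $\lambda=(1+\theta)/(1-\theta)$. There are $\rho\gtrsim\theta\sqrt{1+\theta/\delta}$ and an orbit $(x_j,v_j)_{j\in\mathbb Z}$, tending to the origin as $j\to-\infty$, such that
\[
\tfrac12\rho\lambda^j\le|x_j|_A\le\tfrac32\rho\lambda^j\quad(j\le0),\qquad
\|v_1\|_1\gtrsim\theta^2 .
\]
\end{lemma}

\begin{proof}
Set $\sigma^2=\delta/(1-\beta\lambda^{-2})$ and $\rho=\theta/(9\sigma)$. Since $1-\beta\lambda^{-2}\ge\max\{\delta,\theta\}$, the number $\rho$ has the stated size. The matrix $J=I-A/c$ has norm $\lambda$ with respect to $|\cdot|_A$. Choose a leading eigenvector $e$ of $A$ with $|e|_A=1$, so that $Je=-\lambda e$. By~\eqref{eq:G} and $|g|\le\sqrt2\,|x|_A$,
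\[
x^+=Jx+r,\qquad r=\frac{gw}{c(w+c)},\qquad |r|_A\le2c^{-2}\|w\|_\infty|x|_A .
\]
Start at time $-n$ from $x_{-n}=\rho(-\lambda)^{-n}e$ and $v_{-n}=0$. We show by induction that
\begin{equation}\label{eq:boot}
|x_j-\rho(-\lambda)^je|_A\le\tfrac12\rho\lambda^j\qquad(-n\le j\le0).
\end{equation}
Suppose that this holds up to some $j\le-1$. For $i\le j$, we obtain in turn
\[
|g_i|\le3\rho\lambda^i,\qquad
\|v_{i+1}\|_1\le9\sigma^2\rho^2\lambda^{2i},\qquad
|r_i|_A\le9c^{-2}\sigma\rho^2\lambda^{2i},
\]
where subscripts now denote time. Since $c^2\lambda(\lambda-1)=2\theta(1+\theta)$, the error at time $j+1$ is at most
\[
\sum_{i\le j}\lambda^{j-i}|r_i|_A\le\frac{9\sigma\rho^2\lambda^{2j+1}}{c^2(\lambda-1)}
\le\frac{9\sigma\rho}{c^2\lambda(\lambda-1)}\,\rho\lambda^{j+1}\le\tfrac12\rho\lambda^{j+1}.
\]
This proves~\eqref{eq:boot}.

The bounds on $x_j$ and $v_j$ do not depend on $n$. A diagonal subsequence as $n\to\infty$ gives an orbit that satisfies them for all $j\le0$. Along it, $|g_j|\ge|\ip{Ax_j}e|/|e|\ge\rho\lambda^j/\sqrt2$. Hence
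\[
\|v_1\|_1=\delta\sum_{i\ge0}\beta^i|g_{-i}|^2\ge\tfrac12\sigma^2\rho^2=\theta^2/162 .\qedhere
\]
\end{proof}

\begin{theorem}[Optimal scaling for every quadratic]\label{thm:quad}
Let $f(x)=\frac12x^\top Ax$ with $A\succ0$, $L=\lambda_{\max}(A)$, and $h>h_*$. Every trapping region $\mathcal K$ satisfies
\[
\sup_{\mathcal K}|x|\gtrsim(h-h_*)\sqrt{1+\theta/\delta},\qquad
\sup_{\mathcal K}\|v\|_1\gtrsim L^2(h-h_*)^2 .
\]
Thus Corollary~\ref{cor:sc} is optimal up to factors depending only on $\kappa$ and $d$. If $A=LI$, then also $\E(f)\gtrsim Lh^2d\theta^2(1+\theta/\delta)$.
\end{theorem}

\begin{proof}
The region $\mathcal K$ contains the orbit of Lemma~\ref{lem:escape}. When $A=LI$ the coordinates decouple, and we use the one-dimensional orbit in each of them.
\end{proof}

\section{Sharpness for nonconvex losses}\label{sec:worst}

It remains to realize the term $\kappa D(1+D)$ and the logarithm in~\eqref{eq:law}. In both cases we prescribe a sequence of gradients, compute the resulting orbit, and then build a loss around it. The functions in this section have locally Lipschitz gradients, and Hessian bounds are understood almost everywhere. We need the following form of the Wells--Le Gruyer theorem, which is derived in Appendix~\ref{app:ext}.

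\begin{lemma}[Bounded interpolation]\label{lem:ext}
Let $Q\succ0$. Suppose that finitely many points $Z_n$, values $p_n$, and vectors $P_n$ satisfy
\begin{equation}\label{eq:wells}
\bigl|p_m-p_n-\tfrac12\ip{P_n+P_m}{Z_m-Z_n}\bigr|
\le\tfrac14|Z_m-Z_n|_Q^2-\tfrac14|P_m-P_n|_{Q^{-1}}^2
\end{equation}
for all $m,n$. Then there is a function $p$ with $p(Z_n)=p_n$, $\nabla p(Z_n)=P_n$, $-Q\preceq\nabla^2p\preceq Q$, and $\sup|p|\lesssim\max_n\bigl(|p_n|+|P_n|^2_{Q^{-1}}\bigr)$.
\end{lemma}

\subsection{Periodic orbits far from the minimizers}

We first construct a cycle in which most coordinates reverse direction at each step, while a few repeat their previous step. For $Z\in\R^{d'}$, with indices taken modulo $d'$, write
\[
\bar Z^i=\tfrac12(Z^i+Z^{i+1}),\qquad |Z|_E^2=\theta|Z|^2+|\bar Z|^2,\qquad Q=2I-\tfrac14E .
\]
Here superscripts denote coordinates, and $0\prec E\preceq2I$. The gap between $Q$ and $2I$ is the curvature that remains available for coupling this cycle to other variables.

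\begin{lemma}[The driving cycle]\label{lem:clock}
Let $d\ge5$. There are an even $N$ with $1+D\lesssim N\lesssim D+1/\theta$, a dimension $d'\le d-3$, and an $N$-periodic sequence $Z_n\in\R^{d'}$ with the following properties.
\begin{enumerate}
\item[(a)] With all memory coordinates equal to $\theta^2/4$, the sequence is an orbit of~\eqref{eq:G} for a function $p_1$ with $-Q\preceq\nabla^2p_1\preceq Q$ and $\sup|p_1|\lesssim d\theta^2$.
\item[(b)] $|Z_{n+k}-Z_n|_E^2\gtrsim Dk$ for $1\le k\le N/2$.
\item[(c)] There is a linear map $\nu\colon\R^{d'}\to\R^2$ with $|\nu Z|^2\lesssim|Z|_E^2/(DN)$ and $\nu Z_n=\zeta_n$, where $\zeta_n=(\cos\omega n,\sin\omega n)$ and $\omega=2\pi/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We will choose an $N$-periodic integer sequence $z_n$ with increments $\pm1$ and $N\le d-3$. Let $d'$ be the largest multiple of $N$ not exceeding $d-3$, so that $d'\ge d/5$. Put
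\[
a=1-\theta/2,\qquad s=\theta/(2a)\asymp\theta,\qquad
Z_n^i=s\,z_{n+i},\qquad g_n=a(Z_n-Z_{n+1}).
\]
The entries of $g_n$ are $\pm\theta/2$, and $\theta/2+c=a$. Hence $Z_n$, with memory $\theta^2/4$, is an orbit for any function with these gradients.

Let $m=n+k$ with $1\le k\le N/2$, and let $\Delta=Z_m-Z_n$. The entries of $g_m-g_n$ are $a(\Delta^i-\Delta^{i+1})$. The parallelogram law and shift invariance give
\[
\tfrac12|g_m-g_n|^2\le(2-\theta)(|\Delta|^2-|\bar\Delta|^2),\qquad
|g_m-g_n|_E\le2|\Delta|_E .
\]
Since $Q^{-1}\preceq\frac12I+\frac1{12}E$, it follows that
\[
|\Delta|_Q^2-|g_m-g_n|^2_{Q^{-1}}\ge\bigl(1-\tfrac14-\tfrac13\bigr)|\Delta|_E^2\ge\tfrac25|\Delta|_E^2 .
\]
Also, $\ip{Z_n}{Z_m}$ is an even function of $m-n$, and expanding gives $\ip{g_n+g_m}\Delta=a\ip{Z_{n-1}-Z_{n+1}}\Delta$. Thus Lemma~\ref{lem:ext}, applied with all values zero, proves (a) once we know that
\begin{equation}\label{eq:need}
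|\ip{Z_{n+1}-Z_{n-1}}\Delta|\le\tfrac15|\Delta|_E^2 .
\end{equation}
Let $D_0$ be a large absolute constant.

\emph{Case 1: $D\le D_0$.} Take $N=2$ and $z_n=n\bmod2$. The left side of~\eqref{eq:need} vanishes, and $|\Delta|_E^2=\theta d's^2\gtrsim D$. The map $\nu Z=\bigl(-\frac2{d's}\sum_i(-1)^iZ^i,\,0\bigr)$ satisfies (c).

\emph{Case 2: $D>D_0$.} Let $J$ be the least odd integer with $J\ge80/\theta$. Let $K$ be the least positive multiple of $4$ with $N:=2KJ\ge D/2$. Then $N\le D/2+8J\le d-3$, because $D\le d$ and $1/\theta\le d/D_0$.

Divide one period into $2K$ blocks of $J$ steps. Starting from $z_0=0$, use the increments $+1,-1,\dots,+1$ in each of the first $K$ blocks, and their negatives in each of the last $K$. The sequence $\bar z_i=(z_i+z_{i+1})/2$ is constant on blocks, with successive values
\[
\tfrac12,\ \tfrac32,\ \dots,\ K-\tfrac12,\ K-\tfrac12,\ \dots,\ \tfrac12 .
\]
The sets $I_j=\{\bar z>j\}$, $0<j<K$, are concentric arcs in $\mathbb Z/N\mathbb Z$. At least $K/2$ of them have length between $N/4$ and $3N/4$. Each of these differs from its translate by $k$ in at least $k$ points. The differences of $\bar z$ are integers, so summing over a period gives
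\[
\sum_i(\bar z_{i+k}-\bar z_i)^2\ge\sum_i|\bar z_{i+k}-\bar z_i|\ge\frac{Kk}2=\frac{Nk}{4J}.
\]
If $k$ is odd, every entry of $\Delta$ is an odd multiple of $s$. Therefore
\begin{equation}\label{eq:sep}
|\Delta|_E^2\ge d's^2\Bigl(\frac k{4J}+\theta\,\mathbf 1_{k\text{ odd}}\Bigr),
\end{equation}
which proves (b).

The difference $z_{i+1}-z_{i-1}$ is at most $2$ in absolute value, and vanishes unless $J$ divides $i$. When $J$ divides $i$, summing such differences gives $|z_{i+k}-z_i|\le2k/J+\mathbf 1_{k\text{ odd}}$. The left side of~\eqref{eq:need} is thus at most
\[
\frac{2d's^2}J\Bigl(\frac{2k}J+\mathbf 1_{k\text{ odd}}\Bigr).
\]
Now~\eqref{eq:sep} and $J\ge80/\theta$ give~\eqref{eq:need}.

For (c), put $\Theta(Z)=\sum_l\bar Z^le^{-\mathrm i\omega l}$, so that $\Theta(Z_n)=e^{\mathrm i\omega n}\Theta(Z_0)$. The sums $\sum_{l\in I_j}e^{-\mathrm i\omega l}$ have a common argument and moduli $\sin(\pi|I_j|/N)/\sin(\pi/N)$. The $K/2$ arcs used above then give $|\Theta(Z_0)|\ge d'sK/9$. Identify $\mathbb C$ with $\R^2$ and set $\nu=\Theta/\Theta(Z_0)$. We have $|\nu Z|^2\le81|\bar Z|^2/(d's^2K^2)$, and $d's^2K^2\ge d's^2N/(2J)\gtrsim DN$.
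\end{proof}

We now use this cycle to keep two further coordinates moving under a large rotating gradient. One more coordinate lifts the whole orbit to a high level of the loss.

\begin{proposition}[A high periodic orbit]\label{prop:cycle}
There is an absolute constant $\kappa_0$ with the following property. If $d\ge5$, $\kappa\ge\kappa_0$, and $\kappa D(1+D)\ge\kappa_0d\theta^2$, then some $2$-smooth, $(2/\kappa)$-PL loss with minimum zero has a periodic orbit on which $f\gtrsim\kappa D(1+D)$.
\end{proposition}

\begin{proof}
We choose a small absolute constant $\eta$ first, and $\kappa_0$ afterwards. Until the last line, implied constants depend on neither. The variables are $(Z,y,t)\in\R^{d'}\times\R^2\times\R$, and the loss does not depend on the remaining coordinates.

\emph{The orbit in $y$.} Let $\gamma=\eta\sqrt{D(1+D)}$ and prescribe the gradient $\gamma\zeta_n$ at time $n$. A component $\gamma\cos\varphi$ of this gradient has the periodic memory
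\[
v^+=\delta\gamma^2\sum_{j\ge0}\beta^j\cos^2(\varphi-j\omega)
=\frac{\gamma^2}2\bigl(1+\operatorname{Re}(\alpha e^{2\mathrm i\varphi})\bigr),\qquad
\alpha=\frac\delta{1-\beta e^{-2\mathrm i\omega}} .
\]
Since $\operatorname{Re}(1/\alpha)\ge1$, we have $|\alpha-\frac12|\le\frac12$, and so $v^+\ge\frac12\gamma^2\cos^2\varphi$. Each step in $y$ therefore has length at most $2$. If $D\le\frac18$, then $c\ge\frac12$, and the length is also at most $2\gamma$. In either case it is at most $r/N$, where $r=6N\sqrt{D/(1+D)}$.

The steps change sign after half a period. Starting from $y_0=0$, we obtain an $N$-periodic sequence with $|y_{n+k}-y_n|\le rk/N$ and $|y_n|\le r$. Note that $\gamma r=6\eta DN$ and $\gamma/r\lesssim\eta$. By Lemma~\ref{lem:clock}(c), for each fixed $\phi$ with bounded second derivatives, the Hessian of $\gamma r\,\phi(\nu Z,y/r,t/r)$ in a direction $\xi$ is at most
\begin{equation}\label{eq:small}
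C_\phi\,\eta\bigl(|\xi_Z|_E^2+|\xi_y|^2+\xi_t^2\bigr)
\end{equation}
in absolute value.

\emph{The coupling.} At the points $Z_n$, consider the values $p_n=\gamma\ip{\zeta_n}{y_n}$ and the vectors $P_n=\gamma\nu^\top y_n$. Let $m=n+k$ with $1\le k\le N/2$. The left side of~\eqref{eq:wells} equals
\[
\tfrac12\gamma\,|\ip{\zeta_n+\zeta_m}{y_m-y_n}|\le6\eta Dk,
\]
and $|P_m-P_n|^2_{E^{-1}}\lesssim(\eta Dk)^2/(DN)\le\eta^2Dk$. By Lemma~\ref{lem:clock}(b), condition~\eqref{eq:wells} holds with the matrix $E/16$ when $\eta$ is small. Let $\tilde p$ be the interpolant from Lemma~\ref{lem:ext}. It satisfies $\sup|\tilde p|\lesssim DN$.

Fix $\phi\in C_c^\infty(\R^4)$ with $\phi(\zeta,y)=\ip\zeta y$ for $|\zeta|,|y|\le3$. With the function $p_1$ of Lemma~\ref{lem:clock}, set
\[
\Psi(Z,y)=p_1(Z)-\tilde p(Z)+\gamma r\,\phi(\nu Z,y/r).
\]
Then $\nabla\Psi(Z_n,y_n)=(\nabla p_1(Z_n),\gamma\zeta_n)$. Since $N\lesssim D+1/\theta$, both $\sup|\Psi|$ and $\gamma r$ are $O(H)$, where $H=d\theta^2+D^2$.

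\emph{The loss.} Fix three smooth functions $b,\tau,\chi$. The function $b(\zeta,y)$ has compact support in $\{\frac12<|\zeta|<2,\ |y|<2\}$ and equals $1$ on $\{|\zeta|=1,\ |y|\le1\}$. The function $\tau$ has compact support in $(-1,1)$, with $\tau(0)=0$ and $\tau'(0)=1$. The function $\chi\colon\R\to[0,1]$ equals $1$ on $[-\frac14,\frac14]$ and is supported in $[-\frac12,\frac12]$. Put
\[
\mu_1=\frac{128}\kappa,\qquad T=\frac{\eta\gamma}{\mu_1},\qquad
Y=\mu_1T^2=\frac{\eta^4}{128}\,\kappa D(1+D),
\]
and define
\[
f(Z,y,t)=\frac{\mu_1}2(t+T)^2+\chi(t/T)\,\Psi(Z,y)-\eta\gamma r\,b(\nu Z,y/r)\,\tau(t/r).
\]
Our hypotheses give $H/Y\lesssim\eta^{-4}/\kappa_0$, and $r/T=\eta\gamma r/Y\lesssim H/Y$. We may therefore take $H/Y$, $r/T$, and $\mu_1$ as small as we wish.

At $(Z_n,y_n,0)$ we have $\partial_tf=\mu_1T-\eta\gamma=0$, and the other derivatives are those of $\Psi$. These points form a periodic orbit, with zero memory in $t$. On this orbit $f\ge Y/2-CH\ge Y/4$.

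\emph{Smoothness.} For $|t|\le T/4$, the bounds on $p_1$ and $\tilde p$, together with~\eqref{eq:small}, give
\[
|\nabla^2f(\xi,\xi)|\le2|\xi_Z|^2-\bigl(\tfrac14-\tfrac1{16}-C\eta\bigr)|\xi_Z|_E^2
+C\eta|\xi_y|^2+(\mu_1+C\eta)\xi_t^2\le2|\xi|^2 .
\]
The same estimate shows that $\Psi$ is $2$-smooth. For $|t|\ge T/4$ the last term of $f$ vanishes. Applying~\eqref{eq:glaeser} to $\Psi$ and to $1-\chi$ gives $|\nabla\Psi|^2\lesssim H$ and $(\chi')^2\lesssim1-\chi$. With $\xi'=(\xi_Z,\xi_y)$, the mixed term of the Hessian is then at most $2(1-\chi)|\xi'|^2+CHT^{-2}\xi_t^2$. Hence
\[
|\nabla^2f(\xi,\xi)|\le2\chi|\xi'|^2+2(1-\chi)|\xi'|^2+\mu_1(1+CH/Y)\xi_t^2\le2|\xi|^2 .
\]

\emph{The PL inequality.} For $|t|\ge T/2$ we have $f=\frac{\mu_1}2(t+T)^2$, so $|\nabla f|^2=2\mu_1f$. For $|t|\le T/2$ we have $0<f\le2Y$. In particular, $\min f=0$.

Suppose that $|t|\le T/2$. If $|t|\le r$ and $(\nu Z,y/r)\in\operatorname{supp}b$, then
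\[
|\nabla_yf|\ge\gamma|\nu Z|-C\eta\gamma\ge\eta\gamma .
\]
Otherwise the last term of $f$ vanishes locally, and
\[
\partial_tf\ge\eta\gamma\bigl(\tfrac12-CH/Y\bigr)\ge\tfrac14\eta\gamma .
\]
In both cases $|\nabla f|^2\ge\mu_1Y/16\ge4f/\kappa$, as required. Since $\eta$ is absolute, $Y\asymp\kappa D(1+D)$.
\end{proof}

\subsection{Long excursions for \texorpdfstring{$h\gg h_*$}{h much larger than h*}}

When $c=h_*/h$ is very small, a gradient that starts at size $c/\sqrt\delta$ can double about $\ell$ times before it matters. During this time RMSProp takes steps of nearly maximal length. On a nonconvex loss, each of them can go uphill.

\begin{proposition}[A logarithmic excursion]\label{prop:log}
There are absolute constants $\kappa_0,\ell_0$ with the following property. If $d\ge3$, $\kappa\ge\kappa_0$, and $\ell\ge\ell_0$, then some $2$-smooth, $(2/\kappa)$-PL loss with minimum zero has an orbit that tends to a fixed point in backward time and reaches
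\[
f\gtrsim\min\{d\ell/\delta,\ \kappa d^2/\delta^2\}.
\]
\end{proposition}

\begin{proof}
Again we choose a small absolute $\eta$ first, and then $\kappa_0$ and $\ell_0$. In particular, $\eta^2\kappa\ge1$ and $\sqrt c\le\eta$. Let $d'=\lfloor(d-1)/2\rfloor$. The variables are $y,z\in\R^{d'}$ and $t\in\R$, and the loss depends on $z$ only through $Z=\sum_iz^i/\sqrt{d'}$. Put
\[
s=\sqrt{d'/\delta},\qquad K=\lfloor\min\{\ell/2,\eta^2\kappa s^2\}\rfloor\ge1,\qquad
\rho=\sqrt{K+s^2},\qquad\mu_1=\eta s^2/\rho^2 .
\]
Then $2^Kc\le\sqrt c\le\eta$ and $1/(2\eta\kappa)\le\mu_1\le\eta$.

\emph{The orbit in $z$ and $t$.} Start from $z=0$ and $t_0=-\rho$ with zero memory. At times $0\le n<K$, prescribe the derivatives
\begin{equation}\label{eq:presc}
\partial_Zf=-2^ncs,\qquad\partial_tf=\mu_1\rho\sqrt n .
\end{equation}
Each coordinate of $z$ has gradient $-2^nc/\sqrt\delta$, so $2^nc\le w\le2^{n+1}c$ in that coordinate. Hence $s/3\le Z_{n+1}-Z_n\le s$.

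For $t$, we use $\delta\sum_{j\le n}\beta^j(n-j)\gtrsim n\min\{1,n\delta\}$. This gives $t_1=t_0$ and
\[
0\le t_n-t_{n+1}\lesssim1+(n\delta)^{-1/2}\lesssim\rho/\sqrt n\qquad(1\le n<K).
\]
The numbers $\varphi_n=\rho\sqrt n-t_n$ therefore increase from $\varphi_0=\rho$, with increments $O(\rho/\sqrt{n+1})$. Also $-1\le t_n/\varphi_n<0$.

\emph{A staircase.} Let $\varphi$ be the $C^1$ piecewise cubic function with $\varphi(Z_n)=\varphi_n$ and
\[
\varphi'(Z_0)=\varphi'(Z_K)=0,\qquad
\varphi'(Z_n)=-\frac{2^ncs}{\mu_1\rho\sqrt n}\quad(0<n<K),
\]
extended by constants outside $[Z_0,Z_K]$. The last slopes are at most $\rho/(s\sqrt n)$ in absolute value. On $[Z_n,Z_{n+1}]$, the cubic Hermite formula gives
\[
\frac\rho2\le\varphi\lesssim\rho\sqrt{n+1},\qquad
s|\varphi'|+s^2|\varphi''|\lesssim\frac\rho{\sqrt{n+1}} .
\]
Consequently $\mu_1\bigl((\varphi')^2+|\varphi\varphi''|\bigr)\lesssim\eta$.

Fix a smooth function $\sigma$ with $\sigma'\ge\frac12$, such that $\sigma(a)=a+1$ on $[-2,1]$ and $\sigma(a)=a$ for large $|a|$. For $p>0$, put $\Phi(t,p)=\frac12p^2\sigma(t/p)^2$. Then $\Phi-t^2/2$ is $p^2$ times a compactly supported smooth function of $t/p$. So $\Phi$ has bounded second derivatives, and $|\partial_p\Phi|\lesssim p$. It follows that
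\[
f_0(Z,t)=\mu_1\Phi(t,\varphi(Z))\ge0
\]
has Hessian $O(\eta)$ and satisfies $(\partial_tf_0)^2\ge\mu_1f_0/2$. Near $(Z_n,t_n)$ it equals $\frac{\mu_1}2(t+\varphi(Z))^2$. It thus has the derivatives~\eqref{eq:presc} for $0<n<K$, and it has a minimum at $(0,t_0)$.

\emph{Starting the excursion.} We use $y$ to supply the missing derivative at time $0$. The scalar loss $y^2/2$ normalizes to $y^2$ with $2c$ in place of $c$. Applying Lemma~\ref{lem:escape} in each coordinate, we obtain an orbit $(y_j)_{j\le0}$ for $|y|^2/2$ that comes from the origin. Since $c$ is small, $|y_0|\gtrsim s$ and $|y_j|\le|y_0|/2$ for $j<0$. Steps have length at most $s$, so $|y_0|\le2s$. Set $r=|y_0|/8$ and, with the cutoff $\chi$ from the preceding proof,
\[
f_1(y,Z)=\tfrac12|y|^2-csZ\,\chi\Bigl(\frac{|y-y_0|^2+Z^2}{r^2}\Bigr),\qquad f=f_0+f_1 .
\]
The second term of $f_1$ is supported where $|y|\ge7r$ and $|Z|\le s/4$. Its value, gradient, and Hessian are $O(cr^2)$, $O(cr)$, and $O(c)$. Hence $f$ is $2$-smooth, $0\le f_1\le|y|^2$, and $|\nabla_yf_1|\ge|y|/2$. Therefore $\min f=0$ and
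\[
|\nabla f|^2\ge\tfrac14f_1+\tfrac12\mu_1f_0\ge4f/\kappa .
\]

At negative times, $y$ follows its orbit outside the support of the cutoff, while $z$ and $t$ rest at $0$ and $t_0$ with zero memory. At time $0$ the cutoff term contributes $\partial_Zf=-cs$. At times $1\le n\le K$ it contributes nothing, since $Z_n\ge s/3$. The orbit thus follows~\eqref{eq:presc}, and at time $K$ we have $f\ge\frac12\mu_1\rho^2K=\frac12\eta s^2K$.
\end{proof}

\subsection{The worst-case trapping height}

\begin{theorem}[Optimal bound on the PL class]\label{thm:main}
There is an absolute constant $\kappa_0$ such that, for $d\ge5$, $\kappa=L/\mu\ge\kappa_0$, $\epsilon>0$, $0<\beta<1$, and $h>h_*$,
\[
\sup_f\E(f)\asymp
Lh^2\min\left\{d\theta^2\Bigl(1+\frac\ell\delta\Bigr)+\kappa d\theta^3(1+d\theta^3),\
\frac{\kappa d^2}{\delta^2}\right\}.
\]
The supremum is over all $L$-smooth, $\mu$-PL losses on $\R^d$. The upper bound holds for all $d\ge1$ and $\kappa\ge1$.
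\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:trap}(i) and (ii), since $\Lambda(\gamma)\le\gamma^2/(2\mu)$.

For the lower bound, let $\E_*$ be the supremum in normalized units. Theorem~\ref{thm:quad} gives $\E_*\gtrsim d\theta^2(1+\theta/\delta)$. We also have $\E_*\gtrsim\kappa D(1+D)$: either Proposition~\ref{prop:cycle} applies, or $\kappa D(1+D)\lesssim d\theta^2$. If $\ell\le\ell_0$, then $\ell\lesssim\theta$, and these two bounds suffice. If $\ell>\ell_0$, Proposition~\ref{prop:log} gives the third bound $\E_*\gtrsim\min\{d\ell/\delta,\kappa d^2/\delta^2\}$. The minimum in the statement is at most the sum of the three.
\end{proof}

\section{Conclusion}

For each positive-definite quadratic, we have found the order of the smallest trapping region of RMSProp as a function of all three hyperparameters. The same energies give trapping for smooth nonconvex losses, and on the PL class every term of the resulting bound is necessary. The dependence on $1-\beta$ comes from the delayed response of the memory. The term $\kappa D(1+D)$ comes from sustained oscillations, which can hold an orbit far above the minimum for any value of $\beta$.

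Two questions remain open. The losses in Section~\ref{sec:worst} are nonconvex and have unbounded sets of minimizers, and we have not determined the optimal dependence on $\kappa$ and $d$ within the quadratic or strongly convex class. Also, Theorem~\ref{thm:quad} and Proposition~\ref{prop:log} use excursions that every trapping region must contain, but that need not recur. The eventual loss along an individual orbit may therefore be smaller than the trapping height.

\appendix
\section{Proof of the interpolation lemma}\label{app:ext}

We use the following theorem of Wells~\cite{Wells} and Le Gruyer~\cite{LG}; see also~\cite[Theorem~3.4]{ALM}. Let $p$ and $P$ be a scalar and a vector function on an arbitrary subset of a Euclidean space. Suppose that
\[
p(y)\le p(x)+\tfrac12\ip{P(x)+P(y)}{y-x}+\tfrac14|y-x|^2-\tfrac14|P(y)-P(x)|^2
\]
for all $x,y$ in the subset. Then $p$ has a $1$-smooth extension to the whole space whose gradient equals $P$ on the subset.

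\begin{proof}[Proof of Lemma~\ref{lem:ext}]
After the change of variables $Z\mapsto Q^{1/2}Z$, we may assume $Q=I$. Let $H=\max_n(|p_n|+|P_n|^2)$. If $H=0$, take $p=0$. Otherwise, also prescribe value and gradient zero at every point whose distance from $\{Z_n\}$ is at least $4\sqrt H$. The enlarged data satisfy~\eqref{eq:wells}, because
\[
H+\tfrac12r\sqrt H+\tfrac14H\le\tfrac14r^2\qquad\text{for }r\ge4\sqrt H .
\]
Let $p$ be a $1$-smooth extension. At distance less than $4\sqrt H$ from some $Z_n$, Taylor's formula gives $|p|\le H+4H+8H$. At all other points $p=0$.
\end{proof}

\end{document}
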